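# Iterated Narrow Networks at Minimal Width: Turing Completeness at Width 2, and on Convex Input Spaces at Width 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how narrow a ReLU network $N$ can be if the system $x_{k+1}=N(x_k)$ is to simulate a Turing machine. Bournez, Cohen and Wurm reached width 4 for a simulation that is sound on a convex set of inputs, and width 3 on exact encodings. We lower both widths. First, a width-3 network on $[0,1]^2$ performs one machine step per iteration and never turns an invalid point of the square into an encoding. Second, a width-2 network simulates any machine with quadratic slowdown. This width is optimal. Third, an explicit, irreversible flag for invalid input digits is available at width 3, also with quadratic slowdown. These simulations classify reachability at every fixed width above 1. With a unary time bound, a binary time bound, or no bound, the problem is respectively P-, EXPTIME- and RE-complete at width 2. It is NP-, NEXP- and RE-complete from width 3 on.

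## 1 Introduction

We consider the orbits of a single feedforward ReLU block,
$$x_{k+1}=N(x_k),\qquad x_0\in[0,1]^d,$$
where every hidden layer of $N$ has at most $W$ neurons. The main theorem of Bournez, Cohen and Wurm [4] says that $W=4$ suffices to simulate a Turing machine (TM) while controlling the points that encode nothing. Such control is needed in verification, where the initial state ranges over a convex region. They give no lower bound, and they list width 2 as their first open problem.

**The two thresholds.** We show that Turing completeness with polynomial slowdown begins at width 2. Soundness on convex regions, which lets the initial point act as a nondeterministic guess, is available at width 3. Thus reachability is complete for deterministic classes at width 2 and for nondeterministic classes at width 3.

**The obstruction, informally.** The usual simulation stores the two halves of the tape in two real numbers and uses a different invertible affine map for each transition. A width-2 network cannot do this. As soon as one neuron is inactive, the rank drops, so the network has at most one invertible affine piece. We store the whole tape in one number and spend the invertible piece on the map $(x,y)\mapsto(2x,y/2)$. Iterating this map separates the exponent of a small number from its mantissa. That is enough to copy the tape and to write at a chosen address.

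**Four theorems.** Section 2 gives the precise statements.

**(Th. 1) Convex input spaces at width 3.** A planar network simulates a TM in real time, and a point is mapped to an encoding only if it is itself an encoding.

**(Th. 2) Turing completeness at width 2.** A planar network simulates a TM with quadratic slowdown.

**(Th. 3) A flag coordinate at width 3.** One more neuron lets the network of Theorem 2 read an arbitrary real input and record, permanently, that a digit was invalid.

**(Th. 4) Verification spectrum.** The three reachability problems are classified for every $W\ge2$.

**Positioning.** Table 1 compares the simulations. The two-stack simulation by planar piecewise affine maps is due to Moore [9] and to Koiran, Cosnard and Garzon [7]. Digits separated by gaps were used for networks by Siegelmann and Sontag [10]. The narrowest earlier simulation that we know of has width 3 [3, Theorem 23]. For feedforward networks, [2] proves NP-completeness of verification at width 4 on an interval and at width 3 on a discrete set.

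Bazille, Bournez, Gomaa and Pouly [1] prove that unary-time reachability is NP-complete for continuous planar piecewise affine maps, with no width constraint. Theorem 3 borrows their treatment of the input register. One-dimensional maps with non-affine pieces were already known to simulate counter machines [8]. Theorem 2 also enriches a one-dimensional map, but it obtains the extra operations from one planar affine piece and keeps the slowdown polynomial.

| | width | dimension | input domain | iterations for $t$ steps | invalid inputs |
|---|---|---|---|---|---|
| [3, Th. 23] | 3 | 2 | exact encodings | $t$ | no claim |
| [4, Th. 1] | 4 | 4 | whole cube | $O(t)$ | flag coordinate |
| **Th. 1** | **3** | **2** | whole square | $t$ | stay invalid |
| **Th. 2** | **2** | **2** | exact encodings | $O(t^2)$ | no claim |
| **Th. 3** | **3** | **3** | a segment | $O(t^2)$ | flag coordinate |

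*Table 1. Simulations of a fixed machine. In the row for Theorem 2, $t$ is at least the input length.*

## 2 Model, problems, and main theorems

### 2.1 Networks and reachability

A *network* is a composition $A_L\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ A_0$, where the $A_i$ are rational affine maps. It has *width* $W$ if each hidden layer has at most $W$ neurons. There are no skip connections. We write $N^{[k]}$ for the $k$-th iterate and $t^+=\max(t,0)$. Distances are taken in the sup norm. A *CPAM* is a continuous piecewise affine map with finitely many pieces and rational data.

An instance of *reachability at width $W$* consists of a width-$W$ network $N:[0,1]^d\to[0,1]^d$ with $d\le W$, and closed convex regions $\mathrm{Init},\mathrm{Acc}\subseteq[0,1]^d$ given by rational linear inequalities. The question is whether $N^{[k]}(\mathrm{Init})$ meets $\mathrm{Acc}$ for some $k$. In the bounded versions we require $k\le T$, with $T$ given in unary or in binary.

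### 2.2 Encoding Turing machines

A TM $M$ is deterministic and has one two-way infinite tape. Its alphabet $\Gamma$ contains $0$, $1$ and the blank $\square$. Its state set $Q$ contains an initial state $q_0$ and an accepting state $q_F$. Its transition function $\delta:Q\times\Gamma\to Q\times\Gamma\times\{-1,+1\}$ is total.

A configuration is a triple $c=(u,q,v)\in\Gamma^\omega\times Q\times\Gamma^\omega$. Both words are read outwards from the head, which scans the first letter of $v$. The successor of $c$ is $\mathrm{step}(c)$.

**Two stacks.** Let $\Sigma=\Gamma\sqcup Q\sqcup(Q\times\Gamma^2)$ and $B=2|\Sigma|+1$. Identify the letters of $\Sigma$ with the digits $1,3,\dots,B-2$, and put
$$[v]=\sum_{i\ge1}v_iB^{-i},\qquad \mathrm{enc}(u,q,v)=([u],[qv]).$$
Let $K\subset[0,1]^2$ be the compact set of all encoded configurations.

**One register.** Put $g=|\Gamma|$. Number the tape symbols $0,\dots,g-1$, giving the blank the number $0$, and number the states $0,\dots,|Q|-1$. Let $D$ be the least power of two with $D\ge8g|Q|$. Suppose that $c$ has state $q$, has symbol number $m_i$ at offset $i$ from the head, and has $m_i=0$ for $|i|\ge n$. Put
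$$X(c)=2gq+2\sum_{i\in\mathbb Z}m_iD^{-i},\qquad s_n(c)=D^{-n}+D^{-2n}X(c).$$
The base-$D$ expansion of $s_n(c)$ has a marker at position $n$ and the scanned cell at position $2n$. It determines $n$ and $c$.

### 2.3 Turing completeness on convex input spaces at width 3

**Theorem 1.** *From a TM $M$ one can compute in polynomial time a width-3 network $N:[0,1]^2\to[0,1]^2$ with the following properties.*

1. *(Real-time simulation.) $N(\mathrm{enc}(c))=\mathrm{enc}(\mathrm{step}(c))$ for every configuration $c$.*
2. *(Soundness on the square.) If $x\in[0,1]^2$ and $\|N(x)-\mathrm{enc}(c')\|\le\varepsilon<B^{-5}$, then some configuration $c$ satisfies $\mathrm{step}(c)=c'$ and $\|x-\mathrm{enc}(c)\|\le B^5\varepsilon$.*

*In particular $N^{-1}(K)=K$. For every $x\in[0,1]^2$, the certificate $B^{5k}\operatorname{dist}(N^{[k]}(x),K)$ is non-decreasing in $k$, and it vanishes if and only if $x\in K$.*

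The certificate is a function of the state and the time, and occupies no coordinate. Proposition 5 shows that, with a two-stack encoding, some such change from [4] is necessary at width 3.

### 2.4 Turing completeness at width 2

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. From a TM $M$ one can compute in polynomial time a width-2 network $N:[0,1]^2\to[0,1]^2$, a rational fixed point $p_F$ of $N$, and an injective rational affine map $\iota:\mathbb R\to\mathbb R^2$. For a finite input $w$, let $c_0,c_1,\dots$ be the run of $M$, stopped at acceptance, and put $x_t=\iota(s_{n_0+|w|+t}(c_t))$.*

1. *(Simulation.) If $c_t$ is not accepting, the orbit goes from $x_t$ to $x_{t+1}$ in $O((|w|+t+1)\log|M|)$ iterations.*
2. *(Acceptance.) If $c_t$ is accepting, the orbit goes from $x_t$ to $p_F$ within the same bound. If $M$ does not accept $w$, the orbit of $x_0$ avoids $p_F$.*

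For a universal $M$, this gives one fixed universal network with two neurons per layer.

### 2.5 A flag coordinate at width 3

Let $\Lambda:[0,1]\to[0,1]$ interpolate linearly between the points
$$(0,0),\quad(\tfrac14,0),\quad(\tfrac12,1),\quad(\tfrac58,0),\quad(\tfrac34,0),\quad(1,1).$$
It is positive exactly on the union of $C_0=(\frac14,\frac58)$ and $C_1=(\frac34,1]$. The *$j$-th digit* of $r\in[0,1]$ is $b$ if $\Lambda^{[j-1]}(r)\in C_b$, and it is *invalid* if there is no such $b$. For $\tau\in\{0,1\}^\omega$, the encoding $\sum_i(2\tau_i+1)4^{-i}$ used in [4] has digit sequence $\tau$.

**Theorem 3.** *From a TM $M$ one can compute in polynomial time a width-3 network $N:[0,1]^3\to[0,1]^3$ and points $p_0,p_F\in[0,1]^2$ such that the following holds for every $r\in(0,1]$.*

1. *While $M$ reads only valid digits of $r$, the orbit of $(p_0,r)$ simulates $M$ on those digits, and its third coordinate is positive. The first $t$ steps take $O(t^2\log|M|)$ iterations.*
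2. *When $M$ first reads an invalid digit, the third coordinate becomes $0$. The whole face $\{x_3=0\}$ is mapped into itself.*
3. *The orbit meets $\{p_F\}\times(0,1]$ if and only if $M$ accepts after reading only valid digits.*

### 2.6 Verification spectrum and lower bounds

**Theorem 4.** *Reachability is complete for the following classes.*

| width | $T$ unary | $T$ binary | no bound |
|---|---|---|---|
| $2$ | P | EXPTIME | RE |
| any fixed $W\ge3$ | NP | NEXP | RE |

*In each case hardness holds for a fixed network on $[0,1]^2$, with $\mathrm{Acc}$ a single point. The region $\mathrm{Init}$ is a point in the first row and a rectangle with nonempty interior in the second. P-hardness is under logarithmic-space reductions.*

**Proposition 5 (Lower bounds).**

1. *Reachability at width 1 is decidable.*
2. *Let $A_0\ne A_1$ be invertible affine maps of the plane, and let each of $E_0,E_1\subseteq[0,1]^2$ be a product of two infinite sets. Let $G:[0,1]^d\to\mathbb R^d$ be a network with $G(p,\mathbf 0)=(A_ip,\mathbf 0)$ for $p\in E_i$. Then $G$ does not have width 2.*
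3. *If moreover $d\ge3$ and $G(x)_d\ge x_d$ on the cube, then $G$ does not have width 3.*

Part 1 shows that the width in Theorem 2 is optimal. To apply the other parts, take a machine that moves right forever on an infinite binary input. In a two-stack encoding, the reachable configurations that scan the bit $i$ form a set $E_i$ as above, and one step acts on it by a map $A_i$ as above.

Hence width 3 is optimal for two-stack simulation, even with a fixed number of iterations per step. Likewise, width 4 is necessary for the exact combination in [4, Theorem 1], namely two stacks and a non-decreasing flag coordinate.

## 3 Proof sketches of Theorems 1–3

All three networks are compositions of affine maps and oblique projections onto half-spaces (Appendix A). Complete proofs are in Appendices B–D.

### 3.1 Routing invalid points along the boundary

A *transfer* pops a word from one stack and pushes a word on the other. The admissible prefixes correspond to disjoint strips of the square, and the transfer is affine on each strip. Continuity forces us to connect the images of these strips. We make the connections along the boundary of the square, which contains no encoding. Then no point between two strips is mapped to an encoding. A TM step consists of two transfers, which gives Theorem 1.

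### 3.2 Computing with one invertible piece

**Stage 1: extracting an exponent.** The width-2 network acts as $(x,y)\mapsto(2x,y/2)$ for $x\le2$. For $x\ge2$ it depends only on $y+f(x)$, where we may choose the CPAM $f$. Write a small number as $s=z(1+e)$, with $z$ a power of two and $e$ small. For $\theta\in(2,4)$, the point $(\theta s,y)$ leaves the first region at $(\theta(1+e),zy)$. At that moment $e$ and $z$ are available separately, and $\theta$ identifies the instruction being executed.

**Stage 2: reading and writing.** From $s=z+z^2X$ we form $z^2(1+s)$. Extracting the exponent again lets us add a multiple of $z^2$ to $s$, which writes at the head. It also lets us append to $s$ a copy of $s$ at scale $z^4$. We find the scanned symbol by consuming the first copy digit by digit, and the second copy remains. This gives Theorem 2.

**Stage 3: attaching an input stream.** A third coordinate holds the unread input. One instruction applies $\Lambda$ to it and branches on the digit. An invalid digit sends this coordinate to $0$, where it stays. This gives Theorem 3.

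## 4 Verification spectrum: proof of Theorem 4

**Hardness at width 2.** Fix a machine for a P-complete, EXPTIME-complete or RE-complete language, running in polynomial or exponential time in the first two cases. Apply Theorem 2 with $\mathrm{Init}=\{x_0\}$ and $\mathrm{Acc}=\{p_F\}$. Quadratic slowdown preserves both kinds of time bound. Since $D$ is a power of two and $\iota$ is fixed, $x_0$ can be computed from $w$ in logarithmic space.

**Hardness at width 3.** Fix a language $L$ that is complete for NP, NEXP or RE. There is a machine $V$ such that $w\in L$ exactly when $V$ accepts $w\#y$ for some binary word $y$. In the first two cases, every $w\in L$ has such a $y$ whose length and acceptance time are polynomial, respectively exponential, in $|w|$.

Define $M$ as follows. From $(u,q_0,w\#v)$, it finds the longest binary prefix $y$ of $v$, running forever if this prefix is infinite. It puts markers on both sides of $w\#y$ and runs $V$ between them. When it needs more space, it moves a marker outwards and treats the new cell as blank. If $V$ accepts, $M$ erases the work area and the markers, and only then enters $q_F$.

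Let $N$ be given by Theorem 1, and put $c_F=(\square^\omega,q_F,\square^\omega)$. Take
$$\mathrm{Init}=[0,1]\times J_{q_0w\#},\qquad \mathrm{Acc}=\{\mathrm{enc}(c_F)\},$$
where $J_p$ is the closed interval of numbers whose base-$B$ expansion starts with $p$. If $w\in L$, then some point $\mathrm{enc}(\square^\omega,q_0,w\#y\square^\omega)$ reaches $\mathrm{Acc}$ within a bound of the required size.

Conversely, suppose that $x\in\mathrm{Init}$ and $N^{[k]}(x)=\mathrm{enc}(c_F)$. Applying Theorem 1(2) $k$ times with $\varepsilon=0$ gives $x=\mathrm{enc}(c)$ with $\mathrm{step}^k(c)=c_F$. Since $x\in\mathrm{Init}$, the configuration $c$ has the form $(u,q_0,w\#v)$. Hence $w\in L$.

**Membership.** As in [4], guess $k$ and the active neurons of the unrolled network $N^{[k]}$. What remains is a linear program of size polynomial in $k$ and the size of the instance. This gives membership in NP, NEXP and RE. At width 2 the guess is unnecessary, by the following lemma, proved in Appendix E.

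**Lemma 6 (Planar images).** *Given a width-2 network $G:\mathbb R^2\to\mathbb R^2$ and a compact rational convex polygon $I$, one can compute $G(I)$ in polynomial time, as the union of one convex polygon and a list of segments.*

Apply the lemma to $N^{[k]}$ for each $k\le T$, and intersect each piece with $\mathrm{Acc}$. This takes time polynomial in $T$ and the size of the instance, which gives membership in P and EXPTIME. ∎

A fixed network on the square is a fixed planar CPAM. So the same proof shows that the region-to-region reachability problem of [1] is NEXP-complete in the plane when time is binary. That case was left open in [1, Remark 4].

## 5 Discussion and open problems

**What has been shown.** The least width for Turing completeness is 2. Width 3 suffices for a real-time simulation that is sound on the whole square. Unless P = NP, it is also the least width at which unary-time reachability is NP-hard.

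**Scope.** All results concern exact arithmetic. Theorem 2 treats finite inputs at exact points. In Theorem 3 the input ranges over a segment, and the work tape starts from a prescribed point.

**Open problems.** **(i) Time at width 2.** Can the quadratic slowdown be reduced? **(ii) Flags in linear time.** Does some other encoding allow both a flag coordinate and linear time at width 3? **(iii) Depth.** How few layers suffice for a universal block of width 2?

## Appendix A. Two gadgets

A *retraction* of $\mathbb R^d$ is a map $p\mapsto p+h(p)^+v$, where $h$ is affine and $h(p+v)=h(p)-1$. It projects along $v$ onto the half-space $\{h\le0\}$. One example replaces a coordinate by its minimum or maximum with an affine function of the other coordinates. In particular, clamping to a box is a composition of retractions.

**Lemma 7.** *On a bounded box, a composition of rational affine maps and retractions in dimension at most $d$ is computed by a width-$d$ network. The network can be constructed in polynomial time.*

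*Proof.* For one retraction, choose independent linear forms $u_2,\dots,u_d$ that vanish on $v$. Add constants to make them positive on the domain, which is the usual way of carrying a register through a ReLU layer [5, 6]. In the affine coordinates $(-h,u_2,\dots,u_d)$, the retraction is the coordinatewise ReLU, since $-h+h^+=(-h)^+$. In a composition, interval arithmetic gives bounds of polynomial bit size for the successive domains. ∎

The next lemma adapts the compilation of one-dimensional CPAMs in [4]. We treat the breakpoints from right to left, so that a whole half-space stays fixed.

**Lemma 8 (Sweep).** *Let $\gamma:\mathbb R\to\mathbb R^{d-1}$ be a CPAM that vanishes on $(-\infty,a]$. Then*
$$(x,y)\longmapsto(\min(x,a),\ y+\gamma(x))$$
*is a composition of retractions of $\mathbb R^d$, one for each breakpoint of $\gamma$, counting $a$.*

*Proof.* Let $a=a_0<\dots<a_m$ be the breakpoints, and let $\alpha_j$ be the slope immediately to the right of $a_j$. Put $R_j(x,y)=(x,y)+(x-a_j)^+(-1,\alpha_j)$. Downward induction on $j$ gives
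$$R_j\circ\cdots\circ R_m(x,y)=\bigl(\min(x,a_j),\ y+\gamma(x)-\gamma(\min(x,a_j))\bigr).$$
Take $j=0$. ∎

## Appendix B. Full proof of Theorem 1

### B.1 Transfers

For a finite word $p$ over $\Sigma$, put
$$\phi_p(t)=\sum_{i\le|p|}p_iB^{-i}+B^{-|p|}t,\qquad J_p=\phi_p([0,1]).$$
Then $[pv]=\phi_p([v])$. Since the digits are $1,3,\dots,B-2$, we have three facts.

- Every $[v]$ with $v\in\Sigma^\omega$ lies in $[1/B,\,1-1/B]$.
- If neither of $p,p'$ is a prefix of the other, then $J_p$ and $J_{p'}$ are disjoint.
- If $p\ne p'$ both have length $\ell$, then $\operatorname{dist}(J_p,J_{p'})\ge B^{-\ell}$.

**Lemma 9 (Transfer).** *Let $P$ be a nonempty finite prefix-free set of nonempty words, and let $\mu:P\to\Sigma^\ell$ with $\ell\ge1$. One can construct in polynomial time a width-3 network $F:[0,1]^2\to[0,1]^2$ such that, for all $u,u',v\in\Sigma^\omega$:*

*(a) $F([u],[pv])=([\mu(p)u],[v])$ for every $p\in P$.*

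*(b) If $\|F(x,y)-([u'],[v])\|\le\varepsilon<B^{-\ell}$, then $u'=\mu(p)u''$ for some $p\in P$ and $u''\in\Sigma^\omega$ with $\|(x,y)-([u''],[pv])\|\le B^\ell\varepsilon$.*

*Proof.* Define a polygonal path $\gamma:[0,1]\to[0,1]^2$ as follows. On $J_p$, put $\gamma(\phi_p(t))=(\phi_{\mu(p)}(0),t)$. In the gap between consecutive intervals $J_p<J_{p'}$, let $\gamma$ follow the three segments
$$(\phi_{\mu(p)}(0),1)\to(1,1)\to(1,0)\to(\phi_{\mu(p')}(0),0).$$
Let $\gamma$ be constant before the first interval and after the last. Put
$$F(x,y)=\bigl(\min(1,\ B^{-\ell}x+\gamma_1(y)),\ \gamma_2(y)\bigr).$$

To compute $F$, send $(x,y)$ to $(y,\ B^{-\ell}x+\gamma_1(0),\ \gamma_2(0))$. Apply Lemma 8 with $a=0$ and the map $\gamma-\gamma(0)$, drop the first coordinate, and clamp. By Lemma 7 this has width 3.

For $p\in P$ and $t\in[0,1]$ we have
$$F(x,\phi_p(t))=(\phi_{\mu(p)}(x),\,t).\tag{1}$$
This proves (a).

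Now assume the hypothesis of (b). If $y$ lies in no $J_p$, then $\gamma_2(y)\in\{0,1\}$ or $\gamma_1(y)=1$. In that case $F(x,y)$ is on the boundary of the square, at distance at least $1/B>\varepsilon$ from $([u'],[v])$. So $y=\phi_p(t)$ for some $p$ and $t$.

By (1), $[u']$ is at distance less than $B^{-\ell}$ from $J_{\mu(p)}$. Hence $u'=\mu(p)u''$ for some $u''$. Using (1) again gives $|x-[u'']|\le B^\ell\varepsilon$ and $|y-[pv]|\le|t-[v]|\le\varepsilon$. ∎

### B.2 A machine step as two transfers

The first transfer $F_1$ goes from the second stack to the first and has $\ell=2$. Its rules are
$$
\begin{aligned}
qa&\mapsto q'a' &&\text{if }\delta(q,a)=(q',a',-1),\\
qabb'&\mapsto\langle q',b,b'\rangle\,a' &&\text{if }\delta(q,a)=(q',a',+1)\text{ and }b,b'\in\Gamma.
\end{aligned}
$$
Here $\langle q',b,b'\rangle$ is a single letter of $\Sigma$. The second transfer $F_2$ has the roles of the coordinates exchanged and has $\ell=3$. For all $q'\in Q$ and $a',b,b'\in\Gamma$, its rules are
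$$q'a'b\mapsto q'ba',\qquad\langle q',b,b'\rangle\mapsto q'bb'.$$
Both domains are prefix-free. Put $N=F_2\circ F_1$.

On pairs of infinite words over $\Sigma$, a rule of $F_1$ can be followed by a rule of $F_2$ in exactly two ways:
$$
\begin{aligned}
(bu,\ qav)&\to(q'a'bu,\ v)\to(u,\ q'ba'v),\\
(u,\ qabb'v)&\to(\langle q',b,b'\rangle a'u,\ v)\to(a'u,\ q'bb'v).
\end{aligned}
$$
These are the left and right moves of $M$, so Lemma 9(a) proves part 1.

For part 2, apply Lemma 9(b) to $F_2$ and then to $F_1$. The second application is allowed because $B^3\varepsilon<B^{-2}$. We find that $x$ is within $B^5\varepsilon$ of the encoding of a pair of words that is rewritten into $c'$ in one of the two displayed ways. Since $c'$ is a configuration, the words $u,v$ in that display belong to $\Gamma^\omega$. So the original pair is a configuration, and its successor is $c'$.

Finally, $\operatorname{dist}(x,K)\le B^5\operatorname{dist}(N(x),K)$. This follows from part 2 when the right side is less than $1$, and is trivial otherwise. Together with $N(K)\subseteq K$, it gives the remaining assertions. ∎

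## Appendix C. Full proof of Theorem 2

We work on $\Omega=[0,4]\times[-2,2]$. An affine change of coordinates at the end gives the unit square.

### C.1 The network

Let $f$ be a CPAM that vanishes on $(-\infty,2]$. Define
$$
\begin{aligned}
S(x,y)&=(\min(x,2),\ y+f(x)),\\
A(x,y)&=(2x,\ y/2),\\
U(x,y)&=(x,y)+(y-1)^+(-1,-1),\\
V(x,y)&=(x,y)+(-1-x-y)^+(-1,2).
\end{aligned}
$$
Let $N_f$ be $V\circ U\circ A\circ S$, followed by clamping to $\Omega$. Both $U$ and $V$ are retractions, so $N_f$ has width 2 by Lemmas 7 and 8. For $(x,y)\in\Omega$ we have
$$
N_f(x,y)=
\begin{cases}
(2x,\ y/2)&\text{if }x\le2,\\
(\xi,\ 1)&\text{if }x\ge2\text{ and }y+f(x)=10-2\xi,\ \ 0\le\xi\le4,\\
(\xi,\ -1-\xi)&\text{if }x\ge2\text{ and }y+f(x)=2\xi-18,\ \ 0\le\xi\le1.
\end{cases}\tag{2}
$$
In the first case $S$, $U$ and $V$ act trivially. In the second, $A\circ S$ gives $(4,5-\xi)$, which $U$ sends to $(\xi,1)$, a point fixed by $V$. In the third, $A\circ S$ gives $(4,\xi-9)$, which $U$ fixes and $V$ sends to $(\xi,-1-\xi)$. All three results lie in $\Omega$.

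### C.2 One-register programs

A *program* has a real register $s$ and finitely many labels. Each label $\ell$ has two rational *tags* $\theta_\ell,\theta'_\ell\in(2,4)$, and all tags are distinct. Fix a rational $\eta\in(0,1/8]$ such that the closed intervals of radius $4\eta$ around the tags are pairwise disjoint and contained in $(2,4)$. These intervals are the *windows*.

A value is *normal* if it equals $z(1+e)$ with $z=2^{-k}\le\eta$, $k$ an integer, and $|e|\le\eta$. Its *scale* $z$ and its *payload* $e$ are then unique. Each label carries one of the following instructions, with rational parameters.

- A **test** lists pairwise disjoint closed intervals $I_j\subseteq[-1,1]$. If $s\in I_j$, it sets $s\leftarrow a_js+b_j$ and goes to a label $\ell_j$. An *assignment* is a test with the single interval $[-1,1]$.
- **write**$(a)$ replaces $s=z(1+e)$ by $ae+z$, and goes to a given label.
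- **copy**$(a)$ replaces $s=z(1+e)$ by $ae+z(1+\theta_\ell s)$, and goes to a given label.

A run is *legal* if every test finds $s$ in one of its intervals, and every write or copy receives a normal value and returns a value in $[-\eta,\eta]$. We represent label $\ell$ with value $s$ by the point
$$
P_\ell(s)=
\begin{cases}
(\theta_\ell+\eta s,\ 1)&\text{for a test},\\
(\theta_\ell s,\ 1)&\text{for a write},\\
(\theta_\ell s,\ -1-\theta_\ell s)&\text{for a copy}.
\end{cases}
$$
For normal $s$ we have $0<\theta_\ell s<1$. So along a legal run these points lie in $\Omega$.

**Lemma 10.** *From a program one can compute in polynomial time a CPAM $f$ with the following property. For every step $(\ell,s)\to(\ell',s')$ of an infinite legal run, $N_f$ takes $P_\ell(s)$ to $P_{\ell'}(s')$. A test takes one iteration, and a write or copy at scale $2^{-k}$ takes $k+2$. Before the step ends, the first coordinate is less than $2$ or lies in a window of $\ell$.*

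*Proof.* Let $\xi$ be the first coordinate of $P_\ell(s)$. Put $Y_\ell(s)=2\xi-18$ if $\ell$ is a copy, and $Y_\ell(s)=10-2\xi$ otherwise. This is affine in $s$. By (2), for every pair $(\ell,s)$ in a legal run and every $(x,y)\in\Omega$,
$$x\ge2\ \text{ and }\ y+f(x)=Y_\ell(s)\quad\Longrightarrow\quad N_f(x,y)=P_\ell(s).\tag{3}$$

For a test $\ell$, prescribe
$$f(\theta_\ell+\eta s)=Y_{\ell_j}(a_js+b_j)-1\qquad(s\in I_j).$$
For a write or copy $\ell$ with parameter $a$ and successor $\ell'$, put $\sigma=1$ for a write and $\sigma=-1$ for a copy. Prescribe
$$
\begin{aligned}
f(\theta_\ell(1+e))&=10-2\theta'_\ell+\sigma ae &&(|e|\le\eta),\\
f(\theta'_\ell-\sigma s'/2)&=Y_{\ell'}(s')-1 &&(|s'|\le\eta).
\end{aligned}
$$
These are affine prescriptions on disjoint closed subintervals of $(2,4)$. Put $f=0$ on $(-\infty,2]$, interpolate linearly in the gaps, and continue by a constant on the right.

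For a test, the claim is (3). For a write or copy, start from $P_\ell(s)=(\theta_\ell s,y_0)$, where $s=z(1+e)$ and $z=2^{-k}$. We have $\theta_\ell(1+e)\in(2,4)$, so the first case of (2) applies exactly $k$ times. It leads to
$$(\theta_\ell(1+e),\ zy_0)=(\theta_\ell(1+e),\ \sigma(s'-ae)).$$
At this point $y+f(x)=10-2(\theta'_\ell-\sigma s'/2)$. By (2), the next point is $(\theta'_\ell-\sigma s'/2,\ 1)$. By (3), the one after it is $P_{\ell'}(s')$. ∎

### C.3 Three macros

Let $s$ be a normal value of scale $z$. In each macro, $\theta$ is the tag $\theta_\ell$ of the copy instruction that opens it. Every occurrence of a macro has its own labels. Legality is checked in C.5.

**Add**$(b)$, for $b\ne0$, performs copy$(0)$, then write$(1/(\theta b))$, then multiplication by $b$:
$$s\ \to\ z(1+\theta s)\ \to\ s/b+z\ \to\ s+bz.$$

**Mul**$(b)$, for $b\in\{0,1\}$, performs copy$(0)$, then Add$(\theta b-1)$, then division by $\theta$:
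$$s\ \to\ z(1+\theta s)\ \to\ \theta z(b+s)\ \to\ z(b+s).$$

**Square** performs Mul$(1)$ and then Mul$(0)$:
$$s\ \to\ z(1+s)\ \to\ z^2(1+s).$$
The result of Square has scale $z^2$ and payload $s$.

### C.4 The program for a Turing machine

The program is a loop. At the start of round $t$, the register holds
$$s=z+z^2X,\qquad z=D^{-n},\quad n=n_0+|w|+t,\quad X=X(c_t).$$
Every non-blank cell has offset $|i|\le n-n_0$.

**Reading.** Perform Square, and then a copy$(1)$ whose tag $\theta_\ell$ is $3$. This instruction occurs only once in the program. The register becomes
$$s+z^2\bigl(1+3z^2(1+s)\bigr)=\bigl(z+z^2(X+1)+3z^4\bigr)+z^4\cdot3s.$$
The bracket on the right has a base-$D$ expansion of length $4n$, whose digits are less than $2g|Q|$. Exactly three of these digits are odd:

- the digit $1$ at position $n$;
- the digit $2(gq+m_0)+1$ at position $2n$;
- the digit $3$ at position $4n$.

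Remove the digits one at a time, using tests with the branches
$$s\in\Bigl[\frac jD,\ \frac{j+1/2}D\Bigr]:\quad s\leftarrow Ds-j\qquad(0\le j<2g|Q|).$$
The labels count the odd digits and remember the second one, which determines $(q,m_0)$. After the third odd digit, the register holds three times its value at the start of the round. Divide it by $3$.

If $q=q_F$, go to a label $\ell_F$ that sets $s\leftarrow0$ and returns to itself. Otherwise let $\delta(q,m_0)=(q',m',d)$. The next configuration satisfies
$$X(c_{t+1})=D^d(X+\beta),\qquad \beta=2(m'-m_0-gq)+2gq'D^{-d}.$$
The constant $\beta$ depends only on the remembered pair $(q,m_0)$.

**Writing.** If $\beta\ne0$, perform Square, then write$(1/\beta)$, then multiplication by $\beta$:
$$s\ \to\ z^2(1+s)\ \to\ s/\beta+z^2\ \to\ z+z^2(X+\beta).$$

**Moving.** If $d\ne1$, perform Add$(D^{1-d}-1)$. In either case, multiply by $D^{d-2}$. The result is
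$$D^{d-2}\bigl(D^{1-d}z+z^2(X+\beta)\bigr)=\frac zD+\Bigl(\frac zD\Bigr)^2D^d(X+\beta)=s_{n+1}(c_{t+1}).$$
Return to the start of the loop.

### C.5 Legality and running time

The program has $O(g|Q|)=O(D)$ labels. Choose equally spaced tags, with the reading tag equal to $3$, so that $\eta=\Omega(1/D)$.

We have $z\le D^{-n_0}$ and $0\le zX\le D^{1-n_0}$. Every parameter of Add satisfies $1\le|b|\le D^2$. A nonzero $\beta$ satisfies $D^{-1}\le|\beta|\le D^2$.

In the displayed computations, each write or copy is applied at scale $z$ or $z^2$. Its payload is $zX$, or $z(X+\beta)$, or an earlier register value times a factor at most $4$. Outside the removal of digits, all payloads and all register values are therefore $O(D^{2-n_0})$, with an absolute implied constant. For a large enough absolute constant $n_0$, they are at most $\min(\eta,1/12)$ in absolute value. So all writes, copies and assignments are legal.

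During the removal of digits, the remainder after each digit is nonnegative and at most
$$\frac{2g|Q|-1}{D-1}+3s_n(c_t)\le\frac14+\frac14.$$
So these tests are legal too, and they read the stated digits.

A round contains $4n+O(1)$ tests and $O(1)$ writes and copies, each at scale at least $D^{-2n}$. By Lemma 10 it takes $O(n\log D)$ iterations.

Let $\iota=P_\ell$ for the first label $\ell$ of the loop, and let $p_F=P_{\ell_F}(0)$. By the last assertion of Lemma 10, the orbit enters a window of $\ell_F$ only when the program reaches $\ell_F$. This happens exactly when $M$ accepts. The program has polynomial size, so the construction takes polynomial time. ∎

## Appendix D. Full proof of Theorem 3

The map $\Lambda$ follows an idea of [1, Section 3.3]. An invalid digit traps the input register at $0$, and the decreasing branch forced by continuity counts as another way of writing a valid digit.

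**The machine.** Replace $M$ by a machine that starts on a blank tape and requests input bits when it needs them. It keeps a marker on the first input cell not yet read. To read that cell, it advances the marker, stores its state in the vacated cell, and enters a distinguished state $q_?$.

From $q_?$ it passes to a state $q^0$ or $q^1$, according to the next input bit, without writing or moving. It then writes the bit and resumes. The slowdown is constant. The formulas and bounds of Appendix C remain valid for stationary moves, where $d=0$.

**The program.** Use the program of C.4 with empty input. When the state read is $q_?$, go to a single assignment label $\ell_?$. From there the run must continue, with $s$ unchanged, at one of two assignment labels $\ell^0,\ell^1$. The label $\ell^b$ leads to the writing and moving phases with $d=0$ and $\beta=2g(q^b-q_?)$. Define $f$ as in Lemma 10, except that
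$$f(\theta_{\ell_?}+\eta s)=Y_{\ell^0}(s)+19\qquad(|s|\le1).$$

**The network.** Add a coordinate $r\in[0,1]$. Between $S$ and $A$, insert three operations:

1. $x\leftarrow\max(x,\ y-10)$;
2. $x\leftarrow\min(x,\ 2+r)$;
3. $(x,y,r)\leftarrow(\min(x,2),\ y+\gamma_1(x),\ r+\gamma_2(x))$.

Here $\gamma_1,\gamma_2$ are CPAMs that vanish on $(-\infty,2]$ and satisfy
$$
\begin{aligned}
\gamma_1(2+r)&=-20+2\theta_{\ell^0}-2\theta_{\ell^b}&&(r\in\overline{C_b}),\\
\gamma_2(2+r)&=\Lambda(r)-r&&(0\le r\le1).
\end{aligned}
$$
Such maps exist because $\Lambda(0)=0$ and the sets $\{0\}$, $\overline{C_0}$, $\overline{C_1}$ are disjoint. Finish by clamping to $\Omega\times[0,1]$. By Lemmas 7 and 8 the network has width 3.

**Correctness.** Consider a point of the simulated run other than a request. After $S$ it satisfies $0\le x\le2$ and $y\le10$. The three new operations fix it, so the analysis of Appendix C applies and $r$ is unchanged.

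At a request, $S$ gives $x=2$ and $y=Y_{\ell^0}(s)+20\ge22$. The first two operations set $x=2+r$, and the third replaces $r$ by $\Lambda(r)$. If $r\in C_b$, the result is $(2,\ Y_{\ell^b}(s),\ \Lambda(r))$. The iteration then ends at $(P_{\ell^b}(s),\Lambda(r))$, with $\Lambda(r)>0$. If the digit is invalid, then $\Lambda(r)=0$.

Finally, suppose that $r=0$, with $x$ and $y$ arbitrary. The second operation gives $x\le2$, so the third leaves $r=0$.

Let $p_0$ represent the initial configuration, and take $p_F$ as in C.5. Parts 1 and 2 now follow, with the time bound of C.5. Before any invalid digit is read, the first two coordinates reach $p_F$ exactly when the machine accepts. Afterwards the third coordinate is $0$. This proves part 3. ∎

## Appendix E. Limits of narrow networks

### E.1 Proof of Proposition 5

**Part 1.** A width-1 network on $[0,1]$ has the form $x\mapsto\min(u,\max(l,ax+b))$, since affine maps and ReLU preserve this form. So $G=N^{[2]}$ has this form with $a\ge0$. By treating even and odd times separately, it suffices to decide whether some interval
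$$G^{[k]}([p,p'])=[p_k,p'_k]$$
meets a given interval $[\alpha,\beta]$. This means $p_k\le\beta$ and $p'_k\ge\alpha$. Both endpoint sequences are monotone, so each condition changes its truth value at most once.

If $0<a<1$ and $p^*=b/(1-a)\in[l,u]$, then $p_k=p^*+a^{k-1}(p_1-p^*)$ for $k\ge1$. In every other case $p_k$ is eventually constant. Indeed, a sequence that is not eventually constant is strictly monotone and eventually unclamped. Its successive differences are then multiplied by $a$, so boundedness forces $0<a<1$ and $p^*\in[l,u]$.

The same holds for $p'_k$. So we can compute the final truth value of each condition, by the formula or by iteration. Iterate until both conditions have their final values, and check the finitely many intervals obtained.

**Parts 2 and 3.** The argument isolates the region where all neurons are active, as in the width lower bound of Hanin and Sellke [5]. Put $W=2$ for part 2 and $W=3$ for part 3, and suppose that $G$ has width $W$. Keep the first two coordinates, and also the last one if $W=3$. Set the other inputs to zero and discard the other outputs. We may thus assume $d=W$.

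The cube is covered by finitely many full-dimensional closed polytopes, on each of which $G$ is the affine map of one activation pattern. A product of two infinite sets is not covered by finitely many lines. Hence, for each $i$, one of these polytopes contains three non-collinear points of $E_i\times\{\mathbf 0\}$. Its affine map $L_i$ satisfies $L_i(p,\mathbf 0)=(A_ip,\mathbf 0)$ on the whole plane.

If $W=2$, then $L_i=A_i$ is invertible. If $W=3$, the last component of $L_i$ is $\lambda_ix_3$. The polytope contains points with $x_3>0$, so $\lambda_i\ge1$, and again $L_i$ is invertible.

A pattern with an inactive neuron gives a map of rank less than $W$. So $L_0$ and $L_1$ both come from the pattern in which every neuron is active. Then $L_0=L_1$, which contradicts $A_0\ne A_1$. ∎

### E.2 Proof of Lemma 6

Pad the hidden layers to two neurons. Write $G$ as a composition of $m$ planar maps, each of which is affine or applies ReLU to one coordinate. We process these maps in order.

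The current image $Z$ is connected. We store it as the union of a convex polygon $P$, given by inequalities, and closed segments lying on a list of distinct lines. Empty or degenerate polygons and one-point segments are allowed. Initially $P=I$ and the list is empty. There are three cases.

- For an invertible affine map, transport all the data.
- For a singular affine map, the new image is a connected subset of a line, hence one segment. Compute it from the old vertices and endpoints. Put $P=\varnothing$, and replace the list by one line containing the range of the map.
- For a ReLU on one coordinate, intersect $P$ and every segment with the half-plane that it fixes. Project their parts in the opposite closed half-plane onto the boundary axis. Add these segments, and add the axis to the list.

After each map, and for each listed line $\ell$, add $P\cap\ell$ to the segments on $\ell$ and merge segments on $\ell$ that meet.

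The list has at most $m$ lines. We claim that each line $\ell$ carries at most $m$ segments. A segment on $\ell$ that meets neither $P$ nor another listed line is open and closed in $Z$, so it is all of $Z$. Otherwise, at most one segment on $\ell$ meets $P$, and at most one meets each other line. This proves the claim. So there are at most $m^2$ segments after each merge.

It remains to bound the bit sizes. Each listed line, and each inequality of $P$, comes from the input or from an axis by transport along at most $m$ invertible affine maps. It therefore has polynomial size. Each endpoint first appears as the intersection of two such lines, and afterwards it is only moved by the remaining maps. So the endpoints have polynomial size as well. ∎
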